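# A converse to the variance lower bound for locally scrambled circuits with arbitrary quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crognaletti, Grossi and Bassi showed that local 2-designs interleaved with $L$ arbitrary channels can keep an inverse-polynomial loss variance if each channel preserves locality up to an error $O(\log n/L)$. We determine how far this condition can be relaxed, up to polylogarithmic factors. We treat single-qubit designs, polynomial depth, and the part of the variance that depends on the input state. Their bound extends to *skip connections*: equal-sized sets of qubits that successive channels carry into one another with little leakage. Conversely, if the input-dependent variance is inverse polynomial, then a skip connection of width $O(\log n)$ and leakage $o(1)$ spans $\lfloor L/\mathrm{polylog}\,n\rfloor$ layers. The channels may be non-unital, non-local and different in every layer. The exponent of the logarithm is large and is not optimized. Our main tool approximates any channel by a single unital channel, simultaneously on all small supports where Pauli norms are nearly preserved, with an error independent of $n$.

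## I. Introduction

The loss of a randomly initialized quantum circuit often concentrates around its mean, an effect known as a barren plateau [2]. Crognaletti, Grossi and Bassi [1] study it in circuits that alternate local 2-designs with arbitrary channels. They express the variance through a *locality transfer matrix* (LTM) and prove a lower bound proportional to $\alpha^L$, where $\alpha$ measures its diagonal entries. The bound is inverse polynomial when $1-\alpha\in O(\log n/L)$, and it underlies their quantum residual networks. They also suggest that non-unitary layers could protect the variance in other ways. This raises the question of how much of their condition is necessary.

Known upper bounds need more structure. Refs. [3, 4] assume entangling gates drawn from 2-designs, and Ref. [5] assumes a circuit deep enough to form a design on its Lie group. Refs. [6–8] assume local noise on every qubit. The bounds of Refs. [9, 10] allow general locally scrambled circuits, but they involve Pauli weights or reduced purities and do not say at what depth these become unfavourable. For circuits with measurement and feedforward, the variance can remain large [11] without any guarantee for the early parameters [12]. Finally, the deep-circuit theorem of Ref. [1] leaves its convergence rate unspecified.

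In this work we prove a converse that makes no assumption on the channels. Beyond polylogarithmic depth, dependence on the input must be carried by small, almost decoupled sets of qubits. For a repeated channel, this determines the depth at which the input is forgotten, up to a polylogarithmic factor.

Non-unital channels are the main difficulty, because they do not contract the Hilbert–Schmidt norm. We handle them with a transport inequality for couplings given by channels, in the sense of Ref. [13]. The proof proceeds one coordinate at a time, like Marton's inequality [14] and its quantum $W_1$ version [15]. Each step iterates a Petz recovery map [16] to build a Metropolis-type channel, related to those of Ref. [17]. The errors are added as in Gao's union bound [18].

## II. Motivating examples

We work on $n$ qubits in the Heisenberg picture, so that channels are completely positive unital (CPU) maps. Layers are numbered from the observable. The loss is

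$$\mathcal L_\rho=\mathrm{Tr}\big[\rho\;\mathcal U_L\Lambda_L\,\mathcal U_{L-1}\cdots\Lambda_1\,\mathcal U_0(H)\big].\tag{1}$$

The $\Lambda_l$ are fixed CPU maps, and each $\mathcal U_l$ conjugates by independent single-qubit 2-designs. We take $\mathrm{Tr}H=0$ and $\mathrm{Tr}H^2=2^n$.

A reset just before the measurement can produce a large variance $\mathbb V_\rho$ while erasing all earlier computation. We therefore study the *input-dependent variance*

$$\mathbb M_\rho=\mathbb V_\rho-\mathbb V_{\mathbb 1/2^n}=\mathbb E\,(\mathcal L_\rho-\mathcal L_{\mathbb 1/2^n})^2 .$$

For unital channels it equals $\mathbb V_\rho$.

As a first example, let each layer apply CNOT gates to the same disjoint pairs, followed by weak depolarizing noise. Every non-trivial diagonal entry of the LTM is at most $5/9$, so $\alpha^L$ decays exponentially. Yet no operator leaves its pair, and the variance decays only at the noise rate. A converse must therefore allow blocks of qubits. SWAP layers show that the blocks must be allowed to move.

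As a second example, take $n$ odd. Let each layer measure all qubits and write the majority value on each of them. Then $\Lambda(Z_j)=\mathrm{Maj}(Z_1,\dots,Z_n)$, which has weight at least $2/\pi$ on single-qubit strings [19]. For $H=Z_1$ and a pure product input, $\mathbb M_\rho\ge\frac13\big(\frac{2}{3\pi}\big)^L$, although no qubit is transmitted. This channel multiplies the Hilbert–Schmidt norm of $\sum_jZ_j$ by $\sqrt n$. A converse must rule out that amplification of this kind sustains the variance for much longer.

## III. General quantum channels

Let $\langle A,B\rangle=2^{-n}\mathrm{Tr}[A^\dagger B]$, with norm $\|\cdot\|$. The Pauli strings are orthonormal. When they serve as labels, we multiply them up to phases. We write $j\in P$ if $j$ lies in the support of $P$, and $|P|$ for the size of the support. The notation $P\sim\kappa$ means that $P$ is uniform among strings with support exactly $\kappa$. The strings supported within $S$ form the set $\mathcal P_S$, and $\Pi_S$ projects onto their span. Similarly, $\Pi_{\le k}$ projects onto weights at most $k$.

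The LTM of layer $l$ is

$$T_l(\kappa,\kappa')=\mathbb E_{P\sim\kappa}\sum_{\mathrm{supp}\,Q=\kappa'}\langle Q,\Lambda_lP\rangle^2 .$$

Its rows sum to at most one, so it defines a Markov chain on supports that may be killed. By [1, Prop. IV.1],

$$\mathbb V_\rho=\sum_{\kappa_0,\dots,\kappa_L}h(\kappa_0)\prod_{l=1}^LT_l(\kappa_{l-1},\kappa_l)\;g_\rho(\kappa_L).\tag{2}$$

Here $h(\kappa)=\sum_{\mathrm{supp}P=\kappa}\langle P,H\rangle^2$ is a probability distribution and $g_\rho(\kappa)=\mathbb E_{P\sim\kappa}\mathrm{Tr}[\rho P]^2\le1$. We call $(\kappa_0,\dots,\kappa_L)$ a *path*. The empty support is absorbing, and $\mathbb M_\rho$ is the contribution of the paths that avoid it.

**Definition III.1** (Skip connection). A skip connection of width $s\ge1$ across layers $a+1,\dots,b$ is a sequence $S_a,\dots,S_b$ of sets of $s$ qubits. Its *leakage* is $\sum_{l=a+1}^b\delta_l$, where

$$\delta_l=1-\mathbb E_{P\in\mathcal P_{S_{l-1}}}\|\Pi_{S_l}\Lambda_lP\|^2 .$$

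Each $\delta_l$ depends on a single layer and can be read off its LTM. It equals one minus the purity of the Choi state of that layer, reduced to the two sets.

## IV. Results

### A. Lower bound along a skip connection

**Theorem IV.1** (Lower bound). *Let $S_0,\dots,S_L$ be a skip connection of width $s$ with all $\delta_l\le1/4$. If $H$ is supported in $S_0$ and $\rho$ is a pure product state, then*

$$\mathbb M_\rho\ge3^{-s}\prod_{l=1}^L(1-4\delta_l).$$

This is a block version of [1, Thm. IV.2], proved in Appendix A. It covers the first example of Sec. II.

### B. The converse

Fix an integer $k$ and divide the layers, in any way, into consecutive *stages*. A qubit is *sheltered* in a stage if it lies in the first set of a skip connection across that stage, of width at most $64k$ and leakage at most $1/k$. A path is *exposed* in a stage if its support on entering the stage contains an unsheltered qubit.

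**Theorem IV.2** (Converse). *There is an absolute constant $k_0$ with the following property. Consider a circuit of the form (1) with arbitrary channels, and let $k\ge k_0+10\ln(nL)$. Suppose it is divided into $m\ge k^{206}$ stages. For every $\rho$ and $H$, the paths exposed in more than $m/k$ stages contribute at most $e^{-k/4}$ to Eq. (2).*

In particular, an idle qubit elsewhere in the device does not help. The paths that carry the variance must themselves be sheltered in almost every stage. If no stage has a sheltered qubit, then $\mathbb M_\rho\le e^{-k/4}$. Taking stages of nearly equal length gives two corollaries.

**Corollary IV.1** (Necessity). *Let $L\le\mathrm{poly}(n)$ and $\mathbb M_\rho\ge1/\mathrm{poly}(n)$. For some $k\in\Theta(\log n)$, the circuit has a skip connection of width at most $64k$ and leakage at most $1/k$ across $\lfloor L/k^{206}\rfloor$ layers.*

The average leakage per layer of this connection is at most $\mathrm{polylog}(n)/L$. This should be compared with the sufficient rate $O(\log n/L)$ of [1, Cor. IV.2].

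**Corollary IV.2** (Onset depth). *Let one channel be repeated in every layer. Let $L_s$ be the greatest length of a skip connection of width at most $s$ and leakage at most $1/8$.*

*(a) If $L\le L_s$, then $\mathbb M_\rho\ge3^{-s}/2$ for some single-qubit Pauli $H$ and every pure product $\rho$.*

*(b) If $k\ge k_0+10\ln(nL)$ and $L\ge k^{206}(L_{64k}+1)$, then $\mathbb M_\rho\le e^{-k/4}$ for all $H$ and $\rho$.*

Part (a) is Theorem IV.1. Since $\rho$ is arbitrary in part (b), it may be the output of further parametrized layers. Changing their parameters then changes the loss by at most $4e^{-k/4}$ in mean square.

### C. Approximation by unital channels

Call a CPU map *bistochastic* if it also preserves the trace. These maps are the adjoints of unital channels, and they contract $\|\cdot\|$.

**Theorem IV.3** (Unital approximation). *Let $\Lambda$ be a CPU map on $n$ qubits, and put $y(\kappa)=1-\mathbb E_{P\sim\kappa}\|\Lambda P\|^2$. For every $\lambda\in\{1,2,4,\dots\}$ there is a bistochastic map $\bar\Lambda$ such that, for all $\kappa$,*

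$$\mathbb E_{P\sim\kappa}\|\bar\Lambda P-\Lambda P\|^2\le|\kappa|\Big(\frac4\lambda+19\lambda\,y(\kappa)\Big).$$

For $\lambda\approx\epsilon^{-1/2}$, the error is $O(|\kappa|\sqrt\epsilon)$ on every support with $y(\kappa)\le\epsilon$. This holds even when $n\epsilon\gg1$ and the channel is globally far from unital.

Theorem IV.3 is proved in Appendix B, and we use it to replace each stage by a bistochastic map. Such a map cannot increase the $\ell_2$ norm of the distribution over Pauli strings. Appendix C shows that the norm strictly decreases unless the stage nearly decouples a small set. Appendix D turns that set into a skip connection. Appendix E concludes by counting the strings of low weight.

## V. Discussion

For single-qubit designs, the residual structure identified in Ref. [1] is essentially forced, once it is extended to moving blocks. Resets, correlated noise and feedforward within a layer can lengthen the memory of the input by at most a polylogarithmic factor beyond the longest skip connection.

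Two features of the statement cannot be removed. First, the skip connection need not cross the whole circuit. One majority layer among identity layers has $\delta_l\ge1/2$ for all sets, yet costs only a constant factor in variance. Second, depolarizing noise of constant rate shows that the factor $k^{206}$ cannot be replaced by $o(k)$.

We have not determined the right exponent, and the present one makes the converse purely asymptotic. We also do not treat larger subsystems or approximate designs. The theorem does not bound the input-independent variance, which non-unital noise can keep large at any depth [1, 7].

## Appendix A: Preliminaries and proof of Theorem IV.1

Eq. (2) does not depend on the choice of 2-design, so we take all local unitaries Haar random. The letters $c,C$ denote positive absolute constants, which may change from line to line.

The first lemma is a form of the quantum MacWilliams duality [20].

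**Lemma A.1.** *Let $\Gamma$ be a possibly random CPU map. Let $y(\kappa)$ and $\bar y(S)$ be the means of $1-\|\Gamma P\|^2$ over $P\sim\kappa$ and $P\in\mathcal P_S$, respectively. There is a random set $\Omega$ with*

$$y(\kappa)=\mathbb E\big[1-(-\tfrac13)^{|\kappa\cap\Omega|}\big],\qquad\bar y(S)=\Pr[S\cap\Omega\ne\emptyset].$$

*Hence $\bar y$ is monotone and subadditive, $\frac89\bar y\le y\le\frac43\bar y$, and $\bar y(\{j\})=\frac34y(\{j\})$. Moreover, $P\mapsto\sqrt{y(\mathrm{supp}P)}$ is subadditive under products.*

*Proof.* Let $K_a$ be Kraus operators of $\Gamma^\dagger\Gamma$, and put $p(R)=\sum_a|\langle R,K_a\rangle|^2$. Then $\|\Gamma P\|^2=\sum_Rp(R)\chi(P,R)$, where $\chi=\pm1$ is the commutation sign. Taking $P=\mathbb 1$ shows that $p$ is a probability distribution. Let $\Omega$ be the support of a sample from $p$, and average over $P$. For the last claim, draw $R\sim\Omega$. Then $y(\mathrm{supp}P)=\frac12\mathbb E(1-\chi(P,R))^2$, and Minkowski's inequality applies. ∎

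For a set $A$ of size $s$, write

$$\|\Gamma\|_A^2=\mathbb E_{P\in\mathcal P_A}\|\Gamma P\|^2,\qquad\delta_A(\Gamma,S)=1-\|\Pi_S\Gamma\|_A^2,\qquad d_A(\Gamma)=\min_{|S|=s}\delta_A(\Gamma,S).$$

**Lemma A.2.** *If $\Gamma$ is CPU and $|S|<s$, then $\delta_A(\Gamma,S)\ge\frac12$. Consequently $\delta_A(\Gamma,S)+\delta_A(\Gamma,S')\ge\frac12$ whenever $|S\cap S'|<s$.*

*Proof.* The quantity $\|\Pi_S\Gamma\|_A^2$ is $2^{|S|-s}$ times the purity of a Choi state. For the second claim, use $\Pi_S+\Pi_{S'}\le1+\Pi_{S\cap S'}$. ∎

The next bound is standard [9, 10].

**Lemma A.3.** *For each $l$, the paths with $|\kappa_l|>k$ contribute at most $(2/3)^k$ to Eq. (2). For every CPU map, $\mathbb E_{P\sim\kappa}\|\Pi_{\le s}\Lambda P\|^2\le3^s(2/3)^{|\kappa|}$.*

*Proof.* Every state satisfies $\sum_{P\in\mathcal P_\kappa}\mathrm{Tr}[\rho P]^2\le2^{|\kappa|}$, so $g_\rho(\kappa)\le(2/3)^{|\kappa|}$. The sum over all continuations from $\kappa_l$ is an average of $g_{\rho'}(\kappa_l)$ over intermediate states $\rho'$. For the second claim, apply this to one layer and a pure product input, for which $g_\rho(\kappa')=3^{-|\kappa'|}$. ∎

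Let $\mathcal R_t$ rotate each qubit by the angle $t$ about an independent, uniformly random axis.

**Lemma A.4.** *Let $0<t\le1$. Let $v$ be a vector in a unitary representation of $SO(3)^n$, with Haar average $\bar v$. Then $\|v-\bar v\|^2\le16t^{-2}\,\mathbb E\langle v,v-\mathcal R_tv\rangle$.*

*Proof.* On an irreducible representation, $\mathbb E\mathcal R_t$ is a product of scalars $(2J+1)^{-1}\sum_{|j|\le J}e^{ijt}$. For $J\ge1$, pairing consecutive terms bounds the modulus by $(1+2J\cos\frac t2)/(2J+1)\le1-t^2/16$. ∎

*Proof of Theorem IV.1.* Let $\Gamma=\Pi_{S_l}\Lambda_l$ and $\emptyset\ne\kappa\subseteq S_{l-1}$. By Lemma A.1, the chain is killed or leaves $S_l$ with probability $y(\kappa)\le\frac43\delta_l$.

To bound absorption, obtain $P'$ from $P\sim\kappa$ by cyclically changing its first non-identity letter. The contractions $P\otimes\mathbb 1$ and $P'\otimes(\Gamma P')^T$ anticommute, so their squared expectations in the Choi state of $\Gamma$ sum to at most one. Thus $\langle\mathbb 1,\Gamma P\rangle^2\le1-\|\Gamma P'\|^4$, which gives $T_l(\kappa,\emptyset)\le2y(\kappa)$.

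The chain therefore stays non-empty and inside $S_l$ with probability at least $1-4\delta_l$. At the end, $g_\rho\ge3^{-s}$. ∎

## Appendix B: Proof of Theorem IV.3

For $\rho\ge0$ and Hermitian operators, put $\langle A,B\rangle_\rho=\mathrm{Tr}[A\rho^{1/2}B\rho^{1/2}]$. We use two published facts.

- **Concavity** [21]. The map $\rho\mapsto\|A\|_\rho^2$ is concave. Being homogeneous, it is also superadditive.
- **Monotonicity** [22]. If $\Lambda$ is CPU, then $\|\Lambda A\|_\rho\le\|A\|_{\Lambda^\dagger(\rho)}$.

### 1. A state-preserving substitute for a Pauli flip

**Lemma B.1.** *Let $\rho$ be a full-rank state, $Z$ a Pauli string, $\rho'=(\rho+Z\rho Z)/2$ and $\lambda=2^J$. There is a CPU map $\mathcal B$ that preserves $\rho$ and is self-adjoint for $\langle\cdot,\cdot\rangle_\rho$, such that every string $P$ with $ZPZ=\chi P$ satisfies*

$$\langle P,(1-\chi\mathcal B)P\rangle_\rho\le\lambda\big(\|P\|_{\rho'}^2-\|P\|_\rho^2\big)+(1-\chi)\Big(\frac2\lambda+4\lambda\big(1-\|Z\|_\rho^2\big)\Big).$$

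*If a Pauli string commutes with $\rho$, conjugation by it commutes with $\mathcal B$.*

*Proof.* Starting from $\xi_0=\rho^{1/2}$, define

$$N_r=(\xi_r^2+Z\xi_r^2Z)^{1/2},\qquad X_r=\xi_rN_r^{-1}Z\xi_r,\qquad\xi_{r+1}=\xi_rN_r^{-1}\xi_r .$$

Since $Z$ commutes with $N_r$, the operator $X_r$ is Hermitian and $X_r^2+\xi_{r+1}^2=\xi_r^2$. Set

$$\mathcal B(Y)=\rho^{-1/2}\Big(\sum_{r<J}X_rYX_r+\xi_JY\xi_J\Big)\rho^{-1/2}.$$

This map is CPU, preserves $\rho$ and is self-adjoint. A string that commutes with $\rho$ commutes with each $\xi_r$, and with each $X_r$ up to a sign. This proves the last claim.

Write $q(X)=\mathrm{Tr}[PXPX]$, and define

$$I_r=\tfrac12q(N_r)-q(\xi_r),\qquad\omega_r=\tfrac12q(N_r)-\chi q(X_r)-q(\xi_{r+1}).$$

Note that $I_0=\|P\|^2_{\rho'}-\|P\|^2_\rho\ge0$. We claim that

$$I_{r+1}\le\omega_r\le2I_r.\tag{B1}$$

For the first inequality, apply superadditivity to $N_r^2=N_{r+1}^2+X_r^2+ZX_r^2Z$. This gives $q(N_r)\ge q(N_{r+1})+2q(|X_r|)$. In an eigenbasis of $X_r$ one sees that $q(|X_r|)\ge|q(X_r)|$.

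For the second inequality, let $\xi_r'=Z\xi_rZ$ and $W=N_r^{-1}(\xi_rP\xi_r+\xi'_rP\xi'_r)N_r^{-1}$. In the inner product $\langle\cdot,\cdot\rangle_{N_r^2}$, expansion gives

$$\langle P,P\rangle=q(N_r),\qquad\langle P,W\rangle=2q(\xi_r),\qquad\langle W,W\rangle=2q(\xi_{r+1})+2\chi q(X_r).$$

Hence $2I_r-\omega_r=\frac12\|P-W\|^2_{N_r^2}\ge0$.

By (B1), $I_r\le2^rI_0$. Telescoping,

$$\langle P,(1-\chi\mathcal B)P\rangle_\rho=\sum_{r<J}(\omega_r-I_r)+(1-\chi)q(\xi_J)\le\lambda I_0+(1-\chi)\mathrm{Tr}\,\xi_J^2 .$$

It remains to bound $t_r=\mathrm{Tr}\,\xi_r^2$. Take $P=Z$, so that $I_r=t_r-\mathrm{Tr}[\xi_r\xi_r']$ and $I_0=1-\|Z\|_\rho^2$. Operator concavity of the square root gives $N_r/\sqrt2\ge(\xi_r+\xi_r')/2$. Therefore $\mathrm{Tr}(\xi_r-N_r/\sqrt2)^2\le I_r$. Now

$$\xi_{r+1}=\xi_r/\sqrt2+\xi_rN_r^{-1}\big(\xi_r-N_r/\sqrt2\big),$$

and $\xi_rN_r^{-1}$ is a contraction. Hence $\sqrt{t_{r+1}}\le\sqrt{t_r/2}+\sqrt{2^rI_0}$. Iterating gives $\sqrt{t_J}\le\lambda^{-1/2}+\sqrt{2\lambda I_0}$, so $t_J\le2/\lambda+4\lambda I_0$. ∎

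### 2. Composition of the flips

Let $\sigma_0=\Lambda^\dagger(\mathbb 1/2^n)$. By perturbation and compactness, we may assume that $\sigma_0$ has full rank. List the single-qubit $X$ and $Z$ operators as $G_1,\dots,G_{2n}$. Put $\sigma_g=(\sigma_{g-1}+G_g\sigma_{g-1}G_g)/2$, so that $\sigma_{2n}=\mathbb 1/2^n$.

Let $\mathcal B_g$ be the map of Lemma B.1 for $(\sigma_{g-1},G_g)$. Define

$$\Phi_g(Y)=\tfrac12\big(Y+\mathcal B_g(G_gYG_g)\big),\qquad\bar\Lambda=\Lambda\,\Phi_1\cdots\Phi_{2n}.$$

Since $\mathrm{Tr}[\sigma_{g-1}\Phi_g(Y)]=\mathrm{Tr}[\sigma_gY]$, the map $\bar\Lambda$ is bistochastic.

Fix $P$, with $G_gPG_g=\chi_gP$, and let $Y_g=\Phi_{g+1}\cdots\Phi_{2n}P$. For $g'>g$, the map $\Phi_{g'}$ commutes with conjugation by $G_g$. Hence $G_gY_gG_g=\chi_gY_g$, and $Y_{g-1}=\mathcal Q_gY_g$ with $\mathcal Q_g=(1+\chi_g\mathcal B_g)/2$.

By monotonicity, $0\le\mathcal Q_g\le1$ for the inner product of $\sigma_{g-1}$. Write $Y_{g-1}-P=\mathcal Q_g(Y_g-P)-(1-\mathcal Q_g)P$. Convexity of the square, in an eigenbasis of $\mathcal Q_g$, gives

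$$\|Y_{g-1}-P\|^2_{\sigma_{g-1}}\le\|Y_g-P\|^2_{\sigma_{g-1}}+\langle P,(1-\mathcal Q_g)P\rangle_{\sigma_{g-1}}.$$

Concavity gives $\|A\|_{\sigma_{g-1}}\le\|A\|_{\sigma_g}$ whenever $G_gAG_g=\pm A$. This applies to $Y_g-P$ and to all Pauli strings. We may thus sum over $g$, and the first terms of Lemma B.1 telescope:

$$\|Y_0-P\|_{\sigma_0}^2\le\frac\lambda2\big(1-\|P\|^2_{\sigma_0}\big)+\sum_{g:\,\chi_g=-1}\Big(\frac2\lambda+4\lambda\big(1-\|G_g\|^2_{\sigma_0}\big)\Big).$$

By monotonicity, $\|\Lambda A\|\le\|A\|_{\sigma_0}$, which we use on both sides. Only the two generators at each site $j\in\kappa$ can appear in the sum. Their values of $1-\|\Lambda G_g\|^2$ add up to at most $3y(\{j\})\le\frac92y(\kappa)$, by Lemma A.1. Averaging over $P\sim\kappa$ gives the bound $\frac\lambda2y(\kappa)+|\kappa|(4/\lambda+18\lambda y(\kappa))$. ∎

## Appendix C: Bistochastic stages

Let $\Psi$ be a random bistochastic map whose law is invariant under composition with local unitaries on either side. Let $f\ge0$ be a function of Pauli strings that depends only on the support and vanishes above weight $k$. Put

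$$f'(Q)=\mathbf 1_{|Q|\le k}\sum_Pf(P)\,\mathbb E\langle Q,\Psi P\rangle^2,\qquad u_i=\sum_{P\ni i}f(P)^2,\qquad\Delta=\|f\|_2^2-\|f'\|_2^2 .$$

**Proposition C.1.** *There is an absolute constant $C_1$ such that the following holds for $0<\phi\le1$. Let $D$ be the union of all sets $A$ with $|A|\le64k$, with $u_j>0$ for all $j\in A$, and with $\mathbb E\,d_A(\Psi)\le C_1\phi^2k^6$. Then $\Delta\ge\frac17\phi^4k\sum_{i\notin D}u_i$.*

*Proof.* **Step 1: a weak echo.** Let $F,F'$ be the superoperators that are diagonal in the Pauli basis with entries $f,f'$. Expanding Hilbert–Schmidt norms of superoperators gives

$$\Delta=\mathbb E\|\Psi F-F'\Psi\|_{\rm HS}^2+\mathbb E\|(1-\Psi^\dagger\Psi)^{1/2}F\|_{\rm HS}^2+\mathbb E\|(1-\Psi\Psi^\dagger)^{1/2}F'\|_{\rm HS}^2.\tag{C1}$$

Consider the bistochastic map $\beta=\Psi^\dagger\mathcal R_\phi\Psi$. Its law is invariant under conjugation by local unitaries. Since $\mathcal R_\phi$ commutes with $F'$, we have $\mathbb E\|\beta F-F\beta\|_{\rm HS}^2\le4\Delta$. Define

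$$\epsilon(P)=\big(1-\mathbb E\|\Pi_{\le k}\Psi P\|^2\big)+\big(1-\mathbb E\|\beta P\|^2\big).$$

Then $\sum_Pf(P)^2\epsilon(P)\le3\Delta$. Indeed, the first bracket is covered by the first two terms of (C1). The second contributes at most $2\Delta$, by (C1) and the identity $\mathcal R_\phi\Psi F=F'\mathcal R_\phi\Psi+\mathcal R_\phi(\Psi F-F'\Psi)$.

Consequently, the quantities

$$\Delta_i=\sum_{P\ni i}\Big[f(P)^2\epsilon(P)+\sum_{P'}\mathbb E\langle P',\beta P\rangle^2\,\big(f(P)-f(P')\big)_+^2\Big]$$

satisfy $\sum_i\Delta_i\le7k\Delta$. It suffices to show that $i\in D$ whenever $u_i>0$ and $\Delta_i\le\phi^4k^2u_i$. Fix such an $i$, and rescale so that $u_i=1$.

**Step 2: the set $A$.** Let $\psi(j)^2=\sum_{P\ni i,j}f(P)^2$. Then $\psi(i)=1$ and $\sum_j\psi(j)^2\le k$, so at most $64k$ values of $\psi$ reach $1/8$. Hence $[\frac18,\frac14]$ contains an open interval of length $c/k$ free of such values. Let $A$ consist of the qubits whose value lies above this interval, and let $s=|A|\le64k$. Each $j\in A$ lies in some string $P_j$ with $f(P_j)>0$ and $\epsilon(P_j)\le64\phi^4k^2$.

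**Step 3: an effective Hamiltonian.** Write $\beta=V^\dagger\pi(\cdot)V$ in Stinespring form. Put $K_P=\pi(P)V-VP$ and $\nu(P)=(\mathbb E\|K_P^\dagger K_P\|^2)^{1/4}$. Since $K_{PQ}=\pi(P)K_Q+K_PQ$, the function $\nu$ is subadditive.

We have $K_P^\dagger K_P=2-\{P,\beta P\}$, and the same expression for $\beta^\dagger$ is also positive. Therefore

$$0\le K_P^\dagger K_P\le\{P,(2-\beta-\beta^\dagger)P\}.$$

Moreover, $2-\beta-\beta^\dagger=2(1-\Psi^\dagger\Psi)+\Psi^\dagger(2-\mathcal R_\phi-\mathcal R_{-\phi})\Psi$. On a support of size at most $k$, the generator of $\mathcal R_t$ is a sum of at most $k$ commuting contractions with independent signs. Its fourth moment is thus at most $3k^2$. Splitting $\Psi P$ at weight $k$, we obtain

$$\nu(P)^4\le C\big(\epsilon(P)+\phi^4k^2\big).$$

A single-qubit Pauli at $j$ is a product of two strings with the support of $P_j$. It follows that

$$\nu_A:=\max_{Q\in\mathcal P_A}\nu(Q)\le C\phi k^{3/2},\qquad\sum_{P\ni i}f(P)^2\nu(P)^2\le C\phi^2k.\tag{C2}$$

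Now put $z(P)=(\beta P-P)P^\dagger$, which does not depend on the phase of $P$. Direct expansion gives

$$z(PQ)=z(P)+Pz(Q)P+K_P^\dagger K_Q\,QP.\tag{C3}$$

By Hölder's inequality, the last term has mean square at most $\nu(P)^2\nu(Q)^2$. Let $G=\mathbb E_{Q\in\mathcal P_A}z(Q)$. Averaging $z(PQ)=z(QP)$ over $Q\in\mathcal P_A$ yields

$$(1-\Pi_{A^c})z(P)=G-PGP+E_P,\qquad\mathbb E\|E_P\|^2\le4\nu(P)^2\nu_A^2.\tag{C4}$$

**Step 4: $G$ barely couples $A$ to its complement.** Let $\partial$ be the set of strings meeting both $A$ and $A^c$. Let $w(R)=\mathbb E|\langle R,G\rangle|^2$, which depends only on the support of $R$. If $R\in\partial$ anticommutes with $P$, then (C4) gives

$$2w(R)\le\mathbb E|\langle RP,\beta P\rangle|^2+\mathbb E|\langle R,E_P\rangle|^2 .$$

Let $\mathcal D_R=\sum_P(f(P)-f(RP))^2$, where $P$ ranges over strings that anticommute with $R$ and satisfy $i\in P$ and $i\in RP$. Apply the last inequality to whichever of $P$ and $RP$ has the larger $f$. With (C2), this gives

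$$\sum_{R\in\partial}w(R)\mathcal D_R\le\Delta_i+\sum_{P\ni i}f(P)^2\,\mathbb E\|E_P\|^2\le C\phi^4k^4.\tag{C5}$$

We claim that $\mathcal D_e:=\mathbb E_{R\sim e}\mathcal D_R\ge ck^{-2}$ for every support $e$ meeting both $A$ and $A^c$. The following observation is used twice. Given a site of $e\cap\mathrm{supp}P$, with probability at least $\frac23\cdot\frac13$ the string $R\sim e$ anticommutes with $P$ and the site remains in $RP$.

Suppose first that $i\in e$, and pick $j\in e\setminus A$. Apply the observation at site $i$ to the strings containing $i$ but not $j$. The resulting strings $RP$ contain both. Minkowski's inequality gives

$$\sqrt{\tfrac29\big(1-\psi(j)^2\big)}\le\psi(j)+\sqrt{\mathcal D_e}.$$

As $\psi(j)\le\frac14$, we get $\mathcal D_e\ge\frac1{25}$.

Suppose next that $i\notin e$. Pick $j\in e\cap A$ and $j'\in e\setminus A$, and let a tilde denote the exchange of these two qubits. Apply the observation at site $j$ to the strings containing $i$ and $j$ but not $j'$. Then $RP$ contains both $j$ and $j'$, so $f(RP)=f(\tilde R\tilde P)$. Comparing $f(P)$ and $f(\tilde P)$ through this common value gives

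$$\psi(j)-\psi(j')\le\Big(\sum_{P\ni i,j;\;P\not\ni j'}\big(f(P)-f(\tilde P)\big)^2\Big)^{1/2}\le2\sqrt{\tfrac92\mathcal D_e}.$$

The left side is at least $c/k$, which proves the claim.

By (C5), $\sum_{R\in\partial}w(R)\le C\phi^4k^6$. For $Q\in\mathcal P_A$, averaging (C3) over its second argument shows that $z(Q)=G-QGQ$, up to mean square $\nu_A^4$. Hence $\mathbb E\|(1-\Pi_A)\beta Q\|^2\le C\phi^4k^6$. Lemma A.1 also gives $1-\mathbb E\|\beta\|_A^2\le\frac98\sum_{j\in A}\epsilon(P_j)\le C\phi^4k^3$. Altogether,

$$\mathbb E\|\Pi_A\beta\|_A^2\ge1-C\phi^4k^6.\tag{C6}$$

**Step 5: rounding.** The superoperator $\Xi=2^{-s}\Psi\Pi_A\Psi^\dagger$ satisfies $\|\Xi\|_{\rm HS}\le1$ and $\|\Pi_A\beta\|_A^2=\langle\Xi,\mathcal R_\phi\Xi\mathcal R_\phi^\dagger\rangle_{\rm HS}$. Its average under local conjugations is diagonal, with entries $2^{-s}x(Q)$, where

$$x(Q)=\mathbb E_{Q'\sim\mathrm{supp}\,Q}\|\Pi_A\Psi^\dagger Q'\|^2.$$

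Put $\eta=1-4^{-s}\sum_Qx(Q)^2$. By Lemma A.4 and (C6), $\mathbb E\eta\le C\phi^2k^6$. It remains to prove $d_A(\Psi)\le300\eta$, and we may assume $\eta\le\frac1{300}$. We use a near-subgroup argument of the kind due to Fournier [23].

We have $\sum x\le4^s$, and so $\sum x(1-x)\le\eta4^s$. By Lemma A.1, $\ell=\sqrt{1-x}$ is subadditive. The set $\mathcal G=\{\ell\le\frac1{10}\}$ has at least $(1-101\eta)4^s$ elements.

If $\ell(Q)\le\frac12$, then $x\ge0.64$ on $Q\mathcal G$. This set must meet $\mathcal G$, since otherwise $\sum x\ge1.63|\mathcal G|>4^s$. Therefore $\ell(Q)\le\frac15$.

It follows that $\{\ell\le\frac12\}$ is a subgroup. Membership depends only on the support, so the subgroup is $\mathcal P_S$ for some $S$. Its size lies between $|\mathcal G|$ and $4^s/0.96$, which forces $|S|=s$. Outside it $1-x>\frac14$, so the sum of $x$ there is at most $4\eta4^s$. Hence $\delta_A(\Psi,S)\le5\eta$. ∎

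## Appendix D: From a stage to its layers

In this appendix and the next, $k$ is as in Theorem IV.2, with $k_0$ large.

**Proposition D.1.** *Let $\Psi=\mathcal U_r\Lambda_r\cdots\Lambda_1\mathcal U_0$, with arbitrary CPU maps and $r\le L$. Suppose that $1\le|A|\le64k$ and $\mathbb E\,d_A(\Psi)\le k^{-11}$. Then a skip connection across these layers starts at $A$ and has leakage at most $1/k$.*

The difficulty is that the minimizing set in $d_A$ may depend on the local unitaries. Put $s=|A|$ and $b=1/(200s)$. Say that a CPU map $\Gamma$ has *label* $S$ if $|S|=s$ and $\delta_A(\Gamma,S)\le b$. By Lemma A.2, a map has at most one label.

**Lemma D.1.** *Let $\Lambda,\Gamma$ be fixed CPU maps. Let $p$ be the probability over $\mathcal U$ that $\Lambda\mathcal U\Gamma$ has no label. Then some set $B$ is its label with probability at least $1-Ck^2(p+e^{-2k})$.*

*Proof.* Let $K=180k$. For fixed $\mathcal U$ and rotation axes, $Y(t)=\Pi_{\le s}\Lambda\,\mathcal U\mathcal R_t\Gamma$ is a trigonometric polynomial with $\|Y(t)\|_A\le1$. Let $\tilde Y$ be its de la Vallée Poussin mean of order $K$. This mean has degree below $2K$ and norm at most 3, so it is $6K$-Lipschitz by Bernstein's inequality.

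The difference $Y-\tilde Y$ contains only frequencies above $K$, and these come from $(1-\Pi_{\le K})\Gamma$. By Haar invariance, Parseval's identity and Lemma A.3, every $t$ satisfies

$$\mathbb E\|Y(t)-\tilde Y(t)\|_A^2\le3^s(2/3)^K\le e^{-2k}.$$

Take $t=1/(60K)$. If the maps at $0$ and $t$ have two different labels, Lemma A.2 gives $\|Y(t)-Y(0)\|_A\ge\sqrt{1-b}-\sqrt{1/2+b}>\frac14$. Since $\|\tilde Y(t)-\tilde Y(0)\|_A\le\frac1{10}$, this has probability at most $Ce^{-2k}$.

Treat "no label" as a further label. The label then changes from $0$ to $t$ with probability at most $2p+Ce^{-2k}$. Apply Lemma A.4 to its indicator vector, viewed as a function of $\mathcal U$. The most likely label has probability at least $1-Ck^2(p+e^{-2k})$. If it is "no label", the claim is trivial after enlarging $C$. ∎

**Lemma D.2.** *Let $\Lambda$ be a possibly random CPU map and $|B|=s$. Let $y$ be the function of Lemma A.1 for $\Pi_B\Lambda$, and put $S^B=\{j:y(\{j\})\le\frac1{8s}\}$. Then:*

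*(a) $|S^B|\le s$, and if equality holds, $S^B$ determines $B$.*

*(b) $y(\kappa)\ge\frac1{12s}$ whenever $\kappa\not\subseteq S^B$.*

*(c) $\delta_A(\Gamma,S^B)\le12s\;\mathbb E\,\delta_A(\Lambda\mathcal U\Gamma,B)$ for every fixed CPU map $\Gamma$.*

*Proof.* A subset of $S^B$ with at most $s+1$ elements has $\bar y\le\frac3{16}$. The two parts of Lemma A.2 now give (a). Lemma A.1 gives (b). Part (c) follows by averaging (b) over the supports produced by $\Gamma$. ∎

*Proof of Proposition D.1.* Let $\Gamma_0$ be the identity and $\Gamma_l=\Lambda_l\mathcal U_{l-1}\Gamma_{l-1}$. Let $\tau$ be the first $l$ for which $\Gamma_l$ has no label.

*Labels are rarely lost.* Suppose $\tau=l<r$, and condition on every unitary except $\mathcal U_l$. Then $\Gamma_r=\Lambda\mathcal U_l\Gamma_l$ for a fixed $\Lambda$. Let $\epsilon$ be the conditional mean of $d_A(\Gamma_r)$. Lemma D.1, with $p\le\epsilon/b$, and Lemma D.2(c) give

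$$b<d_A(\Gamma_l)\le12s\big[\epsilon+Ck^2(\epsilon/b+e^{-2k})\big].$$

Thus $\epsilon\ge ck^{-5}$. If $\tau=r$, then $d_A(\Gamma_r)>b$ directly. Hence $\Pr[\tau\le r]\le Ck^{-6}$.

*Labels are almost deterministic.* Put $B_0=A$. Let $B_l$ be the unique set with $S^{B_l}=B_{l-1}$ for the map $\Lambda_l$. If there is none, take any set of size $s$.

Condition on a history whose labels are $B_0,\dots,B_{l-1}$, and let $p_l$ be the conditional probability that $\tau=l$. Lemma D.1 supplies a set $B$ with failure probability at most $p_l'=Ck^2(p_l+e^{-2k})$. If $p_l'\le b$, Lemma D.2(c) gives $\delta_A(\Gamma_{l-1},S^B)\le24sb<\frac14$. By Lemma A.2, this forces $S^B=B_{l-1}$, and so $B=B_l$.

Whether or not $p_l'\le b$, the label fails to be $B_l$ with conditional probability at most $p_l'/b$. Summing over $l$, the total failure probability is at most $Ck^3(\Pr[\tau\le r]+Le^{-2k})$. Therefore

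$$\mathbb E\,\delta_A(\Gamma_r,B_r)\le Ck^{-3}.\tag{D1}$$

*Leakages add.* Let $S_l$ be the set $S^{B_r}$ for the random map formed by layers $l+1,\dots,r$. Start the support chain from a uniform string of $\mathcal P_A$. Say that it *exits* when it is killed or when $\kappa_l\not\subseteq S_l$. By (D1), Lemma D.2(b) and the Markov property, it exits with total probability at most $Ck^{-2}\le\frac14$.

By Lemma A.2, the chain lies in any given set of fewer than $s$ qubits with probability at most $\frac12$. Hence $|S_l|=s$. For the same reason, each $j\in S_l$ belongs to $\kappa_l$, with no exit so far, with probability at least $\frac14$. In particular $S_0=A$.

Let $\Omega$ be the random set of Lemma A.1 for $\Pi_{S_l}\Lambda_l$. The first exit occurs at layer $l$ with probability at least $\frac89\cdot\frac14\Pr[\Omega\cap S_{l-1}\ne\emptyset]=\frac29\delta_l$. Thus $\sum_l\delta_l\le Ck^{-2}\le1/k$. ∎

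## Appendix E: Proof of Theorem IV.2

Set $\phi=k^{-9}$, $\gamma=k^{-36}$ and $a=k^{-40}$. Let $\lambda$ be a power of two in $[k^{82},2k^{82})$. By Lemma A.3, we may discard all paths that exceed weight $k$, at a cost of $(L+1)(2/3)^k$. For the other paths we use $g_\rho\le1$.

**One stage.** Let $\Psi$ be the random map of a stage. Let $T$ be its mean LTM, which is the product of its matrices $T_l$, and let $y(\kappa)$ be the probability of being killed in it. Call $\kappa$ *lossy* if $y(\kappa)>\lambda^{-2}$.

Apply Theorem IV.3 to each realization of the stage, leaving the two outer local layers in place. The admissible approximants have a closed graph with compact values, so the choice can be made measurably. We obtain a random bistochastic map $\bar\Psi$ with mean LTM $\bar T$. For non-lossy $\kappa$ of size at most $k$,

$$\sum_{\kappa'}|T(\kappa,\kappa')-\bar T(\kappa,\kappa')|\le2\sqrt{23k/\lambda}\le a .$$

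Apply Proposition C.1 to $\bar\Psi$, with $f$ vanishing on lossy supports. Every qubit of a set $A$ appearing there lies in a non-lossy support. Lemma A.1 then gives $y\le Ck\lambda^{-2}$ on all subsets of $A$. By Theorem IV.3,

$$\mathbb E\,d_A(\Psi)\le C_1k^{-12}+Ck\lambda^{-1/2}\le k^{-11}.$$

Proposition D.1 shows that every qubit of $D$ is sheltered. Consequently

$$\|f'\|_2^2\le\sum_Pf(P)^2\big(1-\gamma\,\mathbf 1[P\text{ contains an unsheltered qubit}]\big).\tag{E1}$$

**Marked stages.** Split $T$ into a *marked* and an *unmarked* part. On lossy rows, all of $T$ is marked. On the other rows, the marked part is $(T-\bar T)_+$.

Multiplying the marked part by $1+\lambda^{-2}$ leaves every row sum at most $1+a\lambda^{-2}$. Hence the paths with more than $4am$ marked stages have total weight at most $\exp(-am\lambda^{-2})\le e^{-k}$. Here we used $m\ge k^{206}$.

**Counting.** For the remaining paths, there are at most $(m+1)^{4am}\le e^{8kam}$ choices for the set of marked stages. Fix one choice. The unmarked stages form at most $5am$ consecutive runs, in which the transitions are bounded by $\bar T$.

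Multiply the weight of a path by $e^{\gamma/2}$ for each unmarked stage in which it is exposed. Start a run from any support, with $f$ the uniform distribution on its strings, so that $\|f\|_2\le1$. By (E1), the reweighted evolution does not increase $\|f\|_2$. There are at most $(4n)^k$ strings of weight at most $k$. The total reweighted mass at the end of the run is therefore at most $(4n)^{k/2}\le e^{k^2}$. Marked stages do not increase the mass.

A path exposed in more than $m/k$ stages is exposed in at least $m/(2k)$ unmarked ones. Such paths therefore have total weight at most

$$\exp\Big(8kam+5k^2am-\frac{\gamma m}{4k}\Big)\le\exp\Big(m\big(13k^{-38}-\tfrac14k^{-37}\big)\Big)\le e^{-k}.$$

Adding the three contributions gives $(L+1)(2/3)^k+2e^{-k}\le e^{-k/4}$. ∎
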